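\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{asume}[teo]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\HH}{\mathcal H}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}

\title[A short convergence proof for inexact warped resolvent iterations]{A short convergence proof for\\ inexact warped resolvent iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

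\begin{document}

\begin{abstract}
In this paper we give a short, self-contained proof of the theorem of Marcavillaca and Rold\'an on the weak convergence of warped resolvent iterations with relative errors to a zero of $A+C$, where $A$ is maximally monotone and $C$ is cocoercive. The proof rests on one inequality with a squared remainder. The sign of the remainder gives Fej\'er monotonicity, and its convergence to zero shows that weak cluster points are solutions. Neither the maximal monotonicity of $A+C$ nor any property of projections is used. The same inequality yields brief proofs for the variant with explicit steps, for linear convergence under metric subregularity, and for the Haugazeau-type variant.
\end{abstract}

\maketitle

\section{Introduction}

Many splitting methods for convex optimization, saddle-point problems, and variational inequalities can be studied at once by writing the underlying model, possibly in a product space, in the following form.

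\begin{pro}\label{pro:main}
Given a maximally monotone operator $A\colon\HH\to2^{\HH}$ and a cocoercive operator $C\colon\HH\to\HH$ on a real Hilbert space $\HH$, find a point of the set
\begin{equation}
Z=\menge{z\in\HH}{0\in Az+Cz},
\end{equation}
which is assumed to be nonempty.
\end{pro}

Warped resolvents, due to B\`ui and Combettes \cite{BC20} and to Giselsson \cite{Gis21}, replace the identity in the usual resolvent by a possibly nonlinear kernel $M$. In the associated algorithms, the point $w_n=(M+A+C)^{-1}Mx_n$ determines a half-space containing $Z$, and $x_{n+1}$ is obtained by moving $x_n$ towards it; see the survey \cite{Com24}. Marcavillaca and Rold\'an \cite{MR26} recently allowed $w_n$ to be computed with a relative error of the kind introduced by Solodov and Svaiter \cite{SS99a,SS99b}. Their main result, \cite[Theorem~3.5]{MR26}, is the weak convergence of the resulting iteration to a point of $Z$.

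The proof in \cite{MR26} calls on six results from \cite{BC17}: the formula for the projection onto a half-space, the variational characterization of projections, a lemma on quasi-Fej\'er sequences, the sum theorem for maximally monotone operators, the weak-strong closedness of their graphs, and Opial's lemma. The deep one is the sum theorem, whose usual proofs go through Minty's theorem or convex duality. It gives the maximality of $A+C$, which is then used to recognize weak cluster points as solutions. The closest earlier analyses take the same route: see \cite[Section~5]{Gis21} for exact warped steps, \cite[Proposition~2.6]{BC22} for half-spaces built from arbitrary graph points, and \cite[Sections~4 and~5]{Sva14} for an approach through enlargements of $A+C$.

We prove \cite[Theorem~3.5]{MR26} in full from the definitions and the basic properties of weak convergence. The proof is built on the inequality
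\begin{equation}\label{eq:intro}
\scal{w-z}{v+Cx}+\frac1{4\beta}\|x-w\|^2\geq\beta\Big\|Cx-Cz-\frac{x-w}{2\beta}\Big\|^2,
\end{equation}
where $x\in\HH$, $v\in Aw$, $z\in Z$, and $\beta$ is the cocoercivity constant of $C$. The nonnegativity of the left-hand side says that the half-space contains $Z$, and the proofs just mentioned use only this. Keeping the right-hand side costs nothing. Along the iteration the left-hand side tends to zero, so $Cx_n\to Cz$ strongly. We can therefore pass to the limit in $A$ and in $C$ separately, and the sum theorem is not needed.

The ingredients have precedents. The estimate without remainder comes from a transportation formula of Monteiro and Svaiter \cite[Lemma~2.8]{Sva14}. A scalar version of the remainder is displayed, and then discarded, in the proof of \cite[Proposition~2.5]{BC22}. Identifying cluster points through the strong convergence of $(Cx_n)_{n\in\N}$ is a known technique for the classical forward-backward method; in \cite[Theorem~4.1]{CV14}, for instance, that convergence is derived from the firm nonexpansiveness of the resolvent. We also keep the usual outline, Fej\'er monotonicity followed by Opial's argument \cite{Opi67}. Our contribution is to observe that the discarded remainder makes the forward-backward technique available for arbitrary kernels and inexact steps, where there is no firm nonexpansiveness, and to shorten the analysis accordingly.

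Section~\ref{sec:pre} fixes notation and proves the only lemma. Section~\ref{sec:main} proves the main theorem; the whole argument consists of the proofs of Lemma~\ref{lem:key} and Theorem~\ref{teo:main}. The rest of that section derives the three other general convergence theorems of \cite{MR26}. Section~\ref{sec:particular} treats a particular case, and Section~\ref{sec:conclu} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\to$ and $\weak$ for strong and weak convergence, and \emph{weak cluster point} means the weak limit of a subsequence. The proof of the main theorem takes two facts for granted. First, a bounded sequence in $\HH$ has a weak cluster point, and it converges weakly if it has only one. Second, $a_n\weak a$ and $b_n\to b$ imply $\scal{a_n}{b_n}\to\scal ab$.

Let $\mathcal P(\HH)$ be the set of bounded self-adjoint linear operators $P$ on $\HH$ with $\inf_{\|x\|=1}\scal x{Px}>0$, and put $\|x\|_P=\sqrt{\scal x{Px}}$. The norms $\|\cdot\|_P$ and $\|\cdot\|_{P^{-1}}$ are equivalent to $\|\cdot\|$, and $|\scal xy|\le\|x\|_P\|y\|_{P^{-1}}$. That $A$ is maximally monotone means that
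\begin{equation}\label{eq:max}
u\in Ax\quad\Longleftrightarrow\quad(\forall(y,y^*)\in\gra A)\quad\scal{x-y}{u-y^*}\geq0.
\end{equation}
With respect to $P\in\mathcal P(\HH)$, an operator $T\colon\HH\to\HH$ is
\begin{itemize}
\item \emph{$\alpha$-strongly monotone} if $\scal{x-y}{Tx-Ty}\geq\alpha\|x-y\|_P^2$,
\item \emph{$\beta$-cocoercive} if $\scal{x-y}{Tx-Ty}\geq\beta\|Tx-Ty\|_{P^{-1}}^2$,
\item \emph{$\zeta$-Lipschitz} if $\|Tx-Ty\|_{P^{-1}}\leq\zeta\|x-y\|_P$,
\end{itemize}
for all $x,y\in\HH$. When $P$ is not mentioned, $P=\id$. By the Cauchy--Schwarz inequality, an operator that is $\beta$-cocoercive with respect to $P$ is $(1/\beta)$-Lipschitz with respect to $P$.

The following lemma involves no kernel, no error criterion, and no update rule.

\begin{lem}\label{lem:key}
In Problem~\ref{pro:main}, let $P,S\in\mathcal P(\HH)$ and let $C$ be $\beta$-cocoercive with respect to $P$, where $\beta>0$. Take any points $x_n\in\HH$ and $(w_n,v_n)\in\gra A$, $n\in\N$, and set
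\begin{equation}\label{eq:data}
r_n=x_n-w_n,\qquad t_n^*=v_n+Cx_n,\qquad\delta_n=\scal{r_n}{t_n^*}-\frac1{4\beta}\|r_n\|_P^2.
\end{equation}
\begin{enumerate}
\item\label{lem:1} For all $z\in Z$ and $n\in\N$,
\begin{equation}\label{eq:key}
\scal{x_n-z}{t_n^*}-\delta_n\geq\beta\Big\|Cx_n-Cz-\frac{Pr_n}{2\beta}\Big\|_{P^{-1}}^2.
\end{equation}
\item\label{lem:2} If $(x_n)_{n\in\N}$ is bounded, $r_n\to0$, and $t_n^*\to0$, then $Cx_n\to Cz$ for every $z\in Z$, and all weak cluster points of $(x_n)_{n\in\N}$ lie in $Z$.
\item\label{lem:3} If, moreover, $(\|x_n-z\|_S)_{n\in\N}$ converges for every $z\in Z$, then $(x_n)_{n\in\N}$ has a weak limit in $Z$.
\end{enumerate}
\end{lem}

\begin{proof}
\eqref{lem:1} Put $g=Cx_n-Cz$. Since $-Cz\in Az$, monotonicity of $A$ and cocoercivity of $C$ give
\[
\scal{w_n-z}{t_n^*}=\scal{w_n-z}{v_n+Cz}+\scal{x_n-z}{g}-\scal{r_n}{g}\geq\beta\|g\|_{P^{-1}}^2-\scal{r_n}{g}.
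\]
Adding $\|r_n\|_P^2/(4\beta)$ to both sides yields \eqref{eq:key}.

\eqref{lem:2} Fix $z\in Z$. The left-hand side of \eqref{eq:key} tends to $0$, so $Cx_n\to Cz$ and $v_n=t_n^*-Cx_n\to-Cz$. Let $x_{n_k}\weak x$. Then $w_{n_k}\weak x$ and, for every $(y,y^*)\in\gra A$,
\begin{gather*}
\beta\|Cz-Cx\|_{P^{-1}}^2\leq\lim_k\scal{x_{n_k}-x}{Cx_{n_k}-Cx}=0,\\
\scal{x-y}{-Cz-y^*}=\lim_k\scal{w_{n_k}-y}{v_{n_k}-y^*}\geq0.
\end{gather*}
Hence $-Cx=-Cz\in Ax$ by \eqref{eq:max}, that is, $x\in Z$.

\eqref{lem:3} Let $x$ and $y$ be weak cluster points. Both lie in $Z$, so the sequence
\[
\|x_n-y\|_S^2-\|x_n-x\|_S^2=\scal{2x_n-x-y}{S(x-y)}
\]
converges. Its limit equals both $\|x-y\|_S^2$ and $-\|x-y\|_S^2$, whence $x=y$.
\end{proof}

\section{Convergence of the inexact iterations}\label{sec:main}

We work in the setting of \cite[Assumption~3.2 and Algorithm~3.3]{MR26}, which we now recall.

\begin{asume}\label{as:main}
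The data of Problem~\ref{pro:main} are supplemented by the following.
\begin{enumerate}
\item Operators $P,S\in\mathcal P(\HH)$ and a constant $\beta>0$ such that $C$ is $\beta$-cocoercive with respect to $P$.
\item Relaxation parameters $\lambda_n\in[\underline\lambda,\overline\lambda]\subset\left]0,2\right[$ and a tolerance $\sigma\in\left[0,1\right[$.
\item Kernels $M_n\colon\HH\to\HH$ with $\operatorname{ran}M_n\subset\operatorname{ran}(M_n+A+C)$.
\end{enumerate}
\end{asume}

\begin{algo}\label{alg:main}
Start from $x_0\in\HH$. At iteration $n\in\N$, choose $(w_n,v_n)\in\gra A$ such that
\begin{equation}\label{eq:error}
e_n=v_n+Cw_n+M_nw_n-M_nx_n\quad\text{satisfies}\quad\|e_n\|_{P^{-1}}\leq\sigma\|x_n-w_n\|_P,
\end{equation}
define $r_n$, $t_n^*$, and $\delta_n$ by \eqref{eq:data}, and set
\begin{equation}\label{eq:update}
d_n=\begin{cases}\dfrac{\delta_n}{\|t_n^*\|_{S^{-1}}^2}S^{-1}t_n^*,&\text{if }\delta_n>0;\\[2mm]0,&\text{otherwise,}\end{cases}
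\qquad x_{n+1}=x_n-\lambda_nd_n.
\end{equation}
\end{algo}

\begin{rem}
\begin{enumerate}
\item The range condition only serves to guarantee that \eqref{eq:error} can be met, for instance with $e_n=0$. Since $\delta_n>0$ forces $t_n^*\neq0$, the update \eqref{eq:update} is well defined.
\item The half-space attached to iteration $n$ is
\begin{equation}\label{eq:H}
H_n=\menge{z\in\HH}{\scal{z-w_n}{t_n^*}\leq\tfrac1{4\beta}\|r_n\|_P^2}=\menge{z\in\HH}{\scal{x_n-z}{t_n^*}\geq\delta_n}.
\end{equation}
\end{enumerate}
\end{rem}

\begin{teo}\label{teo:main}
Under Assumption~\ref{as:main}, every sequence $(x_n)_{n\in\N}$ produced by Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item\label{t:1} $Z\subset H_n$ for every $n\in\N$.
\item\label{t:2} $(\|x_n-z\|_S)_{n\in\N}$ converges for every $z\in Z$.
\item\label{t:3} $\sum_{n\in\N}\|d_n\|_S^2<+\infty$; in particular, $d_n\to0$.
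\item\label{t:4} There is $\bar x\in Z$ with $x_n\weak\bar x$ and $Cx_n\to C\bar x$ in each of the following cases:
\begin{enumerate}
\item\label{t:a} $w_n-x_n\to0$ and $M_nw_n-M_nx_n\to0$;
\item\label{t:b} there are $\alpha>\sigma+1/(4\beta)$ and $\zeta>0$ such that, for every $n\in\N$, $M_n$ is $\zeta$-Lipschitz and $M_n+C$ is $\alpha$-strongly monotone with respect to $P$.
\end{enumerate}
\end{enumerate}
\end{teo}

\begin{proof}
Let $z\in Z$. By \eqref{eq:key}, $\scal{x_n-z}{t_n^*}\geq\delta_n$, which is \eqref{t:1}. If $\delta_n>0$, multiplication by $\delta_n/\|t_n^*\|_{S^{-1}}^2$ gives $\scal{x_n-z}{Sd_n}\geq\|d_n\|_S^2$, and this is trivial if $\delta_n\leq0$. Therefore,
\begin{align}
\|x_{n+1}-z\|_S^2&=\|x_n-z\|_S^2-2\lambda_n\scal{x_n-z}{Sd_n}+\lambda_n^2\|d_n\|_S^2\notag\\
&\leq\|x_n-z\|_S^2-\underline\lambda(2-\overline\lambda)\|d_n\|_S^2,\label{eq:fejer}
\end{align}
which proves \eqref{t:2} and, after summation, \eqref{t:3}.

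By \eqref{t:2} and Lemma~\ref{lem:key}, assertion \eqref{t:4} follows once $r_n\to0$ and $t_n^*\to0$. From \eqref{eq:error},
\begin{equation}\label{eq:t}
t_n^*=(M_nx_n-M_nw_n)+(Cx_n-Cw_n)+e_n,
\end{equation}
and the last two terms have norm at most a constant times $\|r_n\|$. This settles case \eqref{t:a}. In case \eqref{t:b} the first term has such a bound too. Taking in \eqref{eq:t} first the norm and then the inner product with $r_n$, we get
\begin{equation}\label{eq:two}
\|t_n^*\|_{S^{-1}}\leq K\|r_n\|_P\qquad\text{and}\qquad\delta_n\geq\mu\|r_n\|_P^2,
\end{equation}
where $K>0$ does not depend on $n$ and $\mu=\alpha-\sigma-1/(4\beta)>0$. Since $\delta_n\leq\|d_n\|_S\|t_n^*\|_{S^{-1}}$ by \eqref{eq:update}, it follows that
\begin{equation}\label{eq:rd}
\mu\|r_n\|_P\leq K\|d_n\|_S.
\end{equation}
Thus $r_n\to0$ by \eqref{t:3}, and $t_n^*\to0$ by \eqref{eq:two}.
\end{proof}

\begin{rem}\label{rem:main}
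\begin{enumerate}
\item\label{rem:weaker} Theorem~\ref{teo:main} contains \cite[Theorem~3.5]{MR26}. There, condition \eqref{t:b} asks that $M_n$ itself be $\alpha$-strongly monotone with respect to $P$, which implies our condition because $C$ is monotone. For exact steps, the hypothesis is already placed on $M_n+C$ in \cite{Gis21}. The strong convergence of $(Cx_n)_{n\in\N}$ is an additional conclusion.
\item The maximality of $A$ was used once, to pass to a weak-strong limit in $\gra A$. The theorem thus holds for every monotone $A$ whose graph is sequentially weak-strong closed, although $A+C$ need not then be maximally monotone.
\end{enumerate}
\end{rem}

\subsection{The variant with explicit steps}

The next result is \cite[Theorem~3.10]{MR26}. It is proved there by recasting the iteration as Algorithm~\ref{alg:main} and bounding the induced relaxation parameters away from $0$ and $2$. Lemma~\ref{lem:key} does not depend on the update rule, so this reduction can be skipped. We use instead the standard hybrid extragradient expansion; see \cite{SS99b} and \cite[Lemma~2.9]{Sva14}.

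\begin{asume}\label{as:exp}
In Problem~\ref{pro:main}, $C$ is $\beta$-cocoercive with respect to $S\in\mathcal P(\HH)$, and $\beta>0$, $\gamma>0$, and $\sigma\in\left[0,1\right[$ are fixed. For every $n\in\N$, $M_n\colon\HH\to\HH$, $\gamma_n\geq\gamma$, and $\zeta_n\geq0$ are such that $\gamma_n(M_n+C)-S$ is $\zeta_n$-Lipschitz with respect to $S$.
\end{asume}

\begin{algo}\label{alg:exp}
Start from $x_0\in\HH$. At iteration $n\in\N$, choose $(w_n,v_n)\in\gra A$ satisfying \eqref{eq:error} with $P=S$, and set $x_{n+1}=x_n-\gamma_nS^{-1}(v_n+Cx_n)$.
\end{algo}

\begin{teo}\label{teo:exp}
Let Assumption~\ref{as:exp} hold, and let $\varepsilon>0$ and $\eta>0$ satisfy
\begin{equation}\label{eq:steps}
(\forall n\in\N)\quad1-\varepsilon-(\zeta_n+\gamma_n\sigma)^2\geq\eta\quad\text{and}\quad\gamma_n\leq2\beta\varepsilon.
\end{equation}
Then every sequence produced by Algorithm~\ref{alg:exp} has a weak limit in $Z$.
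\end{teo}

\begin{proof}
We use the notation \eqref{eq:data} with $P=S$. By \eqref{eq:t},
\[
\|\gamma_nt_n^*-Sr_n\|_{S^{-1}}\leq(\zeta_n+\gamma_n\sigma)\|r_n\|_S,
\]
and in particular $\gamma\|t_n^*\|_{S^{-1}}\leq2\|r_n\|_S$. For $z\in Z$, \eqref{eq:key} and \eqref{eq:steps} give
\begin{align}
\|x_{n+1}-z\|_S^2-\|x_n-z\|_S^2&\leq\gamma_n^2\|t_n^*\|_{S^{-1}}^2-2\gamma_n\delta_n\notag\\
&=\|\gamma_nt_n^*-Sr_n\|_{S^{-1}}^2-\Big(1-\frac{\gamma_n}{2\beta}\Big)\|r_n\|_S^2\leq-\eta\|r_n\|_S^2.\label{eq:fejer2}
\end{align}
Hence $(\|x_n-z\|_S)_{n\in\N}$ converges, $r_n\to0$, and $t_n^*\to0$, so Lemma~\ref{lem:key} applies.
\end{proof}

\subsection{Linear and strong convergence}

We turn to \cite[Theorems~3.13 and~3.17]{MR26}. Given Lemma~\ref{lem:key}, the arguments are the standard ones. We write $d_S(x,Z)=\inf_{z\in Z}\|x-z\|_S$.

\subsubsection{Metric subregularity}

\begin{teo}\label{teo:lin}
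Let $(x_n)_{n\in\N}$ be as in case \eqref{t:b} of Theorem~\ref{teo:main} or as in Theorem~\ref{teo:exp}, and let $\bar x$ be its weak limit. Let $A+C$ be metrically subregular on $Z$, in the sense that there are $\kappa>0$ and $\rho>0$ with
\begin{equation}\label{eq:msr}
d_S(w,Z)\leq\kappa\|u\|_{S^{-1}}\quad\text{whenever }u\in Aw+Cw\text{ and }d_S(w,Z)<\rho.
\end{equation}
If $d_S(x_{n_0},Z)\leq\rho_0<\rho$ for some $n_0\in\N$, then there is $\tau\in\left]0,1\right[$ such that
\[
(\forall n\geq n_0)\quad d_S(x_{n+1},Z)^2\leq(1-\tau)\,d_S(x_n,Z)^2\quad\text{and}\quad\|x_n-\bar x\|_S\leq2d_S(x_n,Z).
\]
In particular, $x_n\to\bar x$ at a linear rate.
\end{teo}

\begin{proof}
Set $D_n=d_S(x_n,Z)$. Use \eqref{eq:fejer}, \eqref{eq:two}, and \eqref{eq:rd} in the first case, and the proof of Theorem~\ref{teo:exp} in the second. As $v_n+Cw_n=t_n^*-(Cx_n-Cw_n)$, they provide constants $c>0$ and $K'>0$ such that
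\[
(\forall n\in\N)\quad D_{n+1}^2\leq D_n^2-c\|r_n\|_S^2\quad\text{and}\quad\|v_n+Cw_n\|_{S^{-1}}\leq K'\|r_n\|_S.
\]
Let $n\geq n_0$, so that $D_n\leq\rho_0$. If $\|r_n\|_S<\rho-\rho_0$, then \eqref{eq:msr} applies at $w_n$, and $D_n\leq\|r_n\|_S+d_S(w_n,Z)\leq(1+\kappa K')\|r_n\|_S$. Otherwise, $D_n\leq\rho_0\|r_n\|_S/(\rho-\rho_0)$. Hence $D_n\leq L\|r_n\|_S$ for a constant $L>0$, and we may take $\tau=\min\{1/2,c/L^2\}$. Finally, every $z\in Z$ satisfies $\|\bar x-z\|_S\leq\lim_m\|x_m-z\|_S\leq\|x_n-z\|_S$, and so $\|x_n-\bar x\|_S\leq2\|x_n-z\|_S$.
\end{proof}

\subsubsection{The Haugazeau-type variant}

This variant follows \cite{Hau68,SS00} and is defined through a projection. Recall that a nonempty closed convex set $Q\subset\HH$ has a unique point $p=P_Q^Sx$ nearest to $x$ in the norm $\|\cdot\|_S$, and that $\scal{y-p}{S(x-p)}\leq0$ for all $y\in Q$ \cite[Theorem~3.16]{BC17}.

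\begin{algo}\label{alg:H}
Proceed as in Algorithm~\ref{alg:main}, but replace \eqref{eq:update} by
\begin{equation}
W_n=\menge{y\in\HH}{\scal{y-x_n}{S(x_0-x_n)}\leq0},\qquad x_{n+1}=P_{H_n\cap W_n}^Sx_0.
\end{equation}
\end{algo}

\begin{teo}\label{teo:H}
Under Assumption~\ref{as:main}, Algorithm~\ref{alg:H} is well defined and has the following properties.
\begin{enumerate}
\item\label{h:1} $Z\subset H_n\cap W_n$ and $\|x_n-x_0\|_S\leq d_S(x_0,Z)$ for every $n\in\N$.
\item\label{h:2} $\|x_{n+1}-x_n\|_S^2+\|x_n-x_0\|_S^2\leq\|x_{n+1}-x_0\|_S^2$ for every $n\in\N$, and $\sum_{n\in\N}\|x_{n+1}-x_n\|_S^2<+\infty$.
\item\label{h:3} Under condition \eqref{t:a} or \eqref{t:b} of Theorem~\ref{teo:main}, $(x_n)_{n\in\N}$ converges strongly to the unique point of $Z$ nearest to $x_0$ in the norm $\|\cdot\|_S$.
\end{enumerate}
\end{teo}

\begin{proof}
We have $W_0=\HH$. If $x_n$ is defined and $Z\subset W_n$, then $Z\subset H_n\cap W_n$ by \eqref{eq:key}, so $x_{n+1}$ exists and $Z\subset H_n\cap W_n\subset W_{n+1}$. By induction, this holds for every $n$. Expanding the square shows that
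\begin{equation}\label{eq:W}
(\forall y\in W_n)\quad\|y-x_n\|_S^2+\|x_n-x_0\|_S^2\leq\|y-x_0\|_S^2.
\end{equation}
Taking $y\in Z$ gives \eqref{h:1}. Taking $y=x_{n+1}$ and summing gives \eqref{h:2}. In particular, $\|x_n-x_0\|_S$ increases to a limit $\ell\leq d_S(x_0,Z)$.

Relations \eqref{eq:t} and \eqref{eq:two} do not involve the update. In case \eqref{t:b}, $x_{n+1}\in H_n$ gives $\delta_n\leq\|x_n-x_{n+1}\|_S\|t_n^*\|_{S^{-1}}$, so \eqref{eq:rd} holds with $x_n-x_{n+1}$ in place of $d_n$. Thus $r_n\to0$ and $t_n^*\to0$ in both cases, and by Lemma~\ref{lem:key} there is a weak cluster point $\bar x\in Z$. Since $\|\bar x-x_0\|_S\leq\ell$, we have $\ell=d_S(x_0,Z)$, and $\bar x$ is a point of $Z$ nearest to $x_0$. For any such point $y$, \eqref{eq:W} gives $\|y-x_n\|_S^2\leq\ell^2-\|x_n-x_0\|_S^2\to0$, which proves \eqref{h:3}.
\end{proof}

\section{A particular case}\label{sec:particular}

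The weaker hypothesis noted in Remark~\ref{rem:main}\eqref{rem:weaker} enlarges the admissible step sizes. We illustrate this with \cite[Algorithm~4.2]{MR26}, an inexact projection version of the forward-backward-half-forward method \cite{BD18}.

\begin{cor}\label{cor:FBHF}
Let $B\colon\HH\to2^\HH$ be maximally monotone, let $D\colon\HH\to\HH$ be monotone and $\zeta$-Lipschitz, let $C\colon\HH\to\HH$ be $\beta$-cocoercive, and suppose that $B+C+D$ has a zero. Let $\sigma$ and $(\lambda_n)_{n\in\N}$ be as in Assumption~\ref{as:main}, and let $\gamma>0$ satisfy
\begin{equation}\label{eq:FBHF}
\gamma\Big(\frac1{4\beta}+\zeta+\sigma\Big)<1.
\end{equation}
Then the iterates of Algorithm~\ref{alg:main} with $A=B+D$, $P=S=\id$, and $M_n=\id/\gamma-C-D$ converge weakly to a zero of $B+C+D$.
\end{cor}

\begin{proof}
Two classical results place this example in our setting. The sum $A$ of a maximally monotone operator and a continuous monotone operator defined on $\HH$ is maximally monotone \cite[Corollaries~20.28 and~25.5]{BC17}. Also, $M_n+A+C=\id/\gamma+B$ is surjective by Minty's theorem \cite[Theorem~21.1]{BC17}. Now $M_n$ is $(1/\gamma+1/\beta+\zeta)$-Lipschitz and $M_n+C=\id/\gamma-D$ is $(1/\gamma-\zeta)$-strongly monotone. By \eqref{eq:FBHF}, case \eqref{t:b} of Theorem~\ref{teo:main} applies.
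\end{proof}

\begin{rem}
In \cite[Theorem~4.3]{MR26}, condition \eqref{eq:FBHF} appears with $5/(4\beta)$ in place of $1/(4\beta)$. For $\sigma=0$, the corollary is covered by \cite{Gis21}.
\end{rem}

\section{Conclusion}\label{sec:conclu}

When its remainder is kept, the inequality that places the solution set in the half-space $H_n$ also identifies the weak cluster points of the iterates. This gives an elementary proof of the weak convergence of inexact warped resolvent iterations, under a slightly weaker hypothesis and with the added conclusion that $(Cx_n)_{n\in\N}$ converges strongly. Since the inequality does not involve the update rule, it serves the explicit and Haugazeau-type variants as well.

\end{document}
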